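# Instance-Optimal Online Inventory Optimization in Non-Stationary Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In online inventory optimization (OIO), a decision maker can raise its stock at will, but only demand can lower it. The best known dynamic regret bounds describe the demand through worst-case parameters, such as the maximum sell-out period $L_{\max}$. On a given demand sequence they can be loose by a polynomial factor in the horizon $T$. We determine the minimax dynamic regret of *every* demand sequence, for every path-length, up to a factor $\mathcal O(\log(N+2))$, where $N$ items share a linear capacity constraint. One algorithm, which sees only censored demand, is always within this factor of the best algorithm that knows the demand and the path-length in advance. We prove that this price for not knowing the demand is optimal. In terms of $L_{\max}$, our result replaces the factor $N^{1/4}\sqrt{\log T}$ in the previous bound by $\sqrt{\log(N+2)}$. A variant for general convex capacity sets removes the $\log T$ factors from the best known dynamic regret bound in that setting.

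## 1 Introduction

Carryover stock distinguishes inventory management from ordinary online convex optimization (OCO): a unit that has been ordered stays in the warehouse until it is sold. Hihat et al. (2023) formulated OIO to study this constraint under general demands and convex losses.

Ichikawa et al. (2026) established a dynamic regret guarantee for OIO. Under a linear capacity constraint, their bound is $\mathcal O(N^{1/4}\sqrt{L_{\max}(1+P_T)T\log T})$. Here $P_T$ is the path-length of the comparator, and $L_{\max}$ is the longest time needed to sell a full warehouse of one item. (The factor $N^{1/4}$ is explicit in their proof.) Pineci & Xu (2026) then obtained $\tilde{\mathcal O}(\sqrt{(1+P_T)T/\mu})$ on general convex capacity sets. They assume uniformly probably positive demand (UPPD): in each round, with conditional probability at least $\mu$, all items have demand at least $\rho$.

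Both papers prove static lower bounds for particular hard demands. These do not tell us how hard any other demand is. Take the example that motivates Ichikawa et al. (2026), with one item, unit capacity, and $d_t=u_t=t/T$. Sales are slow at first, so $L_{\max}=\Theta(\sqrt T)$ and their guarantee is $\tilde{\mathcal O}(T^{3/4})$. We show that regret $\mathcal O(\sqrt T)$ is attainable. Similarly, a single closure of $\sqrt T$ rounds in an otherwise busy store multiplies their bound by $T^{1/4}$ and violates UPPD. We show that it does not change the order of the minimax regret.

This leads to the question of this paper: *what is the minimax dynamic regret of a given demand sequence, and can one algorithm attain it on all sequences at once?*

**Table 1.** Regret bounds for OIO. The first row is static and the others are dynamic. The path-length is measured in $\ell_1$ for linear capacity and in $\ell_2$ for convex capacity. The UPPD rows treat $\rho$ and the confidence level as constants. The indicator $\Phi$ is given in Definition 2, and $\underline d$ is the demand common to all items.

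| Reference | Capacity | Demand | Upper bound | Lower bound |
|---|---|---|---|---|
| Hihat et al. (2023) | convex | UPPD | $\tilde{\mathcal O}(\sqrt T/\mu)$ | |
| Ichikawa et al. (2026) | linear | $L_{\max}$ | $\mathcal O(N^{1/4}\sqrt{L_{\max}(1+P_T)T\log T})$ | $\Omega(\sqrt{L_{\max}T})$ |
| Pineci & Xu (2026) | convex | UPPD | $\tilde{\mathcal O}(\sqrt{(1+P_T)T/\mu})$ | $\Omega(\sqrt{T/\mu})$ |
| **This work** | linear | any $d$ | $\mathcal O(\Phi(d,P_T)\log(N+2))$ | $\Omega(\Phi(d,P_T))$ **for every $d$** |
| | linear | $L_{\max}$ | $\mathcal O(\sqrt{L_{\max}(1+P_T)T\log(N+2)})$ | $\Omega(\min\{T,\sqrt{L_{\max}(1+P_T)T}\})$ |
| | convex | any $d$ | $\mathcal O(\Phi(\underline d,P_T))$ | |
| | convex | UPPD | $\mathcal O(\sqrt{(1+P_T)T/\mu})$ | |

### 1.1 Contributions

Let $\mathcal R^*(d,P)$ be the minimax regret against comparators of path-length at most $P$, when $P$ and the whole demand sequence $d$ are announced beforehand.

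**Theorem 1 (Informal).** *Under the linear capacity constraint, a deterministic algorithm with no prior knowledge of $d$, $P_T$ or $T$ ensures*

$$R_T(u_1,\dots,u_T)\le \mathcal O(\log(N+2))\cdot\mathcal R^*(d,P_T)$$

*for all demands, losses and comparators. No algorithm achieves a factor $o(\log N)$. Moreover, $\mathcal R^*(d,P)$ equals an explicit quantity $\Phi(d,P)$ up to a factor $\mathcal O(\log(N+2))$.*

The formal statements are Theorems 2, 4 and 5. For a fixed number of items, the upper and lower bounds match up to a constant on every demand sequence. Theorem 3 extends the upper bound to general convex capacity sets.

The upper bound rests on two ideas. First, we bound the overstock by an *affine function of the current target*. Each item can then be charged for its own slow sales, which a switching cost common to all items cannot do. Second, we combine learning rates through a chain in which every level manages its own virtual warehouse. A level stops learning during a slump that is too long for its rate. Each round of a slump is then paid for only once, however many levels it affects.

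## 2 Related Works

**Inventory Management.** Keeping a hidden target and projecting it onto the feasible region goes back to Huh & Rusmevichientong (2009) and Shi et al. (2016), who control the resulting gap by queueing arguments. Guo et al. (2026) use mirror descent to improve the dependence on $N$ under stochastic demand.

The closest works are Ichikawa et al. (2026) and Pineci & Xu (2026). Both reduce OIO to OCO with switching costs. From the former we take the projection step, the idea of restarting on an observed demand statistic, and the two-part loss block used in our lower bound. From the latter we take the observation that a Euclidean move no longer than the common demand is feasible, together with the associated scalar queue recursion. Our overstock profile is a capped queue length in this tradition. What is new is that it characterizes the minimax regret of each sequence, and that this value can be attained adaptively.

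**Online Convex Optimization.** Path-length bounds originate in Herbster & Warmuth (2001) and Zinkevich (2003). Zhang et al. (2018) obtained the optimal rate without carryover. Chains of two-expert combiners were used by Kapralov & Panigrahy (2011) and Zhang et al. (2022). Pasteris et al. (2024) use a chain of two-expert Hedge instances to remove $\log T$ from switching regret, and our chain has the same shape. We also use two standard devices: keeping entropic weights away from zero (Herbster & Warmuth, 2001), and adding a correction to each expert's loss (e.g., Chen et al., 2021).

Qiu et al. (2026) and Jacobsen et al. (2026) treat time-varying switching costs, with bounds governed by the sum of the cost coefficients. The analogous inventory bound is Corollary 1 below. Example 3 shows that even this bound can be polynomially loose.

## 3 Problem Setting

We use the model of Ichikawa et al. (2026), with the capacity $D$ and the gradient bound $G$ scaled to one. To undo the scaling, replace $d$ and $P_T$ by $d/D$ and $P_T/D$, and multiply the regret by $GD$. Vector inequalities and positive parts are coordinatewise, and $e_i$ is the $i$-th unit vector. Let

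$$\mathcal C=\{y\in\mathbb R^N_{\ge0}:\|y\|_1\le1\},\qquad \mathcal C(x)=\{y\in\mathcal C:y\ge x\}.$$

The initial stock is $x_1=0$. Each round $t\in[T]$ proceeds as follows.

1. The decision maker chooses an order-up-to level $y_t\in\mathcal C(x_t)$.
2. The environment chooses a demand $d_t\in[0,1]^N$ and a convex loss $\ell_t$, possibly adaptively.
3. The decision maker observes only $x_{t+1}=(y_t-d_t)_+$ and a subgradient $g_t\in\partial\ell_t(y_t)$.

The original model assumes $\|g_t\|_2\le1$. Our upper bound needs only $\|g_t\|_\infty\le1$, and our lower bounds use gradients with at most one nonzero coordinate. Theorem 1 therefore holds under either assumption.

### 3.1 Environmental Difficulty Indicator

Write $d^i[s,t)=\sum_{r=s}^{t-1}d^i_r$. We call this the *interior demand* of item $i$ on the interval $[s,t]$.

**Definition 1 (Local sell-out period).**
$$L_t=\max\{t-s+1:\ s\in[t],\ d^i[s,t)<1\text{ for some }i\in[N]\}.$$

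Any $L_{\max}$ consecutive rounds carry at least one unit of demand for each item, so $1\le L_t\le L_{\max}$.

**Definition 2 (Overstock profile).** For $\eta>0$, let

$$q^i_t(\eta)=\max_{s\in[t]}\Big\{\min\{1,\eta(t-s+1)\}-d^i[s,t)\Big\},$$

$$W_t(\eta)=\max_{i_1,\dots,i_t\in[N]}\Big\{\sum_{r=1}^t q_r^{i_r}(\eta)-\frac1\eta\sum_{r=2}^t\mathbb 1[i_r\ne i_{r-1}]\Big\}.$$

For $P\ge0$ and $\lambda\ge1$, let

$$\Phi_\lambda(d,P)=\inf_{\eta>0}\Big\{\frac{\lambda(1+P)}{\eta}+W_T(\eta)\Big\},\qquad \Phi=\Phi_1 .$$

Intuitively, $q_t^i(\eta)$ is the largest excess of item $i$ that a target falling at speed $\eta$ can leave behind. The quantity $W_t(\eta)$ adds up this excess one item at a time, with a fee for changing items. Both depend only on $d_1,\dots,d_{t-1}$, and $W_t$ can be computed by dynamic programming.

We write $q_t=(q_t^i)_{i\in[N]}$, $\bar q_t=\frac1N\sum_iq_t^i$ and $\Lambda=\ln(N+2)$. Note that $\Lambda>1$ and $\Phi\le\Phi_\Lambda\le\Lambda\Phi$.

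### 3.2 Regret

For comparators $u_1,\dots,u_T\in\mathcal C$, which need not respect the carryover constraint, the dynamic regret is

$$R_T=\sum_{t=1}^T\big(\ell_t(y_t)-\ell_t(u_t)\big)\le\sum_{t=1}^T\langle g_t,y_t-u_t\rangle .$$

For an interval $I=[s,t]$, put $P_I=\sum_{r=s+1}^t\|u_r-u_{r-1}\|_1$, and let $P_T=P_{[1,T]}$. Our benchmark is

$$\mathcal R^*(d,P)=\inf_{\mathcal A}\ \sup_{\ell_1,\dots,\ell_T}\ \sup_{u:\,P_T\le P}\ \mathbb E[R_T],$$

where $\mathcal A$ ranges over randomized algorithms that know $d$ and $P$. The losses in this definition are fixed in advance, which only makes the benchmark harder to match.

## 4 Proposed Algorithms

To handle censoring, define the observable demand

$$\tilde d^i_t=\begin{cases}y^i_t-x^i_{t+1}&\text{if }x^i_{t+1}>0,\\ 1&\text{otherwise.}\end{cases}$$

Then $\tilde d_t\ge d_t$ and $x_{t+1}=(y_t-\tilde d_t)_+$. The algorithm computes $L_t$, $q_t$ and $W_t$ from $\tilde d$. Since $\Phi_\Lambda$ is nonincreasing in the demand, a pathwise bound in terms of $\tilde d$ implies the same bound in terms of $d$. **In the algorithm and its analysis, we therefore write $d$ for $\tilde d$.**

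The algorithm runs a chain of levels. Level $0$ always outputs $y_t^{(0)}=0$. Level $k\ge1$ has speed $\eta_k=4^{-k}$, and is called *active* in round $t$ if $L_t\le4^k$.

> **Algorithm 1: Level $k$, started in round $\tau$**
>
> Set $\theta=\eta_k/24$, $z_\tau=0$, $a_\tau=1/2$, and the virtual stock $x^{(k)}_\tau=x_\tau$. For $t=\tau,\tau+1,\dots$:
>
> 1. Receive $v_t=y_t^{(k-1)}$ and form the target $\hat y_t^{(k)}=a_tz_t+(1-a_t)v_t$.
> 2. Output $y_t^{(k)}$, the Euclidean projection of $\hat y^{(k)}_t$ onto $\mathcal C(x_t^{(k)})$.
> 3. Receive $g_t$ and $d_t$. Set $x^{(k)}_{t+1}=(y^{(k)}_t-d_t)_+$ and $h_t=h_t^{(k)}=(g_t+4q_t(\eta_k))\,\mathbb 1[L_t\le 4^k]$.
> 4. Update the weight by $\dfrac{a_{t+1}}{1-a_{t+1}}=\dfrac{a_t}{1-a_t}\exp(-\theta\langle h_t,z_t-v_t\rangle)$.
> 5. With the least $\nu_t\ge0$ that gives $\|z_{t+1}\|_1\le1$, set
> $$z^i_{t+1}=\Big(\big(z_t^i+\tfrac1N\big)e^{-\theta(h_t^i+\nu_t)}-\tfrac1N\Big)_+ .\tag{1}$$

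> **Algorithm 2: Instance-optimal OIO**
>
> For $t=1,2,\dots$:
>
> 1. Compute $K_t=\min\{k\ge1:W_t(4^{1-k})\le\Lambda4^k\}$.
> 2. If $t=1$ or $K_t>K_{t-1}$, start levels $1,\dots,K_t$ afresh.
> 3. Compute $y_t^{(1)},\dots,y_t^{(K_t)}$ in this order, and play $y_t=y_t^{(K_t)}$.
> 4. Pass $g_t$ and $d_t$ to all levels.

The virtual stock of the top level equals the real stock, so $y_t$ is feasible. Since $W_t\le t$ and $W_t$ is nondecreasing in $t$, the number of levels $K_t$ is nondecreasing and at most $1+\log_4t$. An *epoch* is a maximal interval on which $K_t$ is constant. All omitted proofs are in the appendix.

### 4.1 Projection Property

**Lemma 1.** *If level $k$ was started in round $\tau$ and is active in round $t$, then*

$$\langle g_t+q_t(\eta_k),y^{(k)}_t\rangle\le\langle g_t+4q_t(\eta_k),\hat y^{(k)}_t\rangle+3\bar q_t(\eta_k)+3\cdot\mathbb 1[t<\tau+4^k].$$

The input $v_t$ may move much faster than $\eta_k$, but it already respects the carryover constraint. It therefore uses at most a fraction $1-a_t$ of the demand. All other movement of the target is proportional to $a_t$, and the remaining demand serves it.

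### 4.2 Doubling Trick for the Unknown Profile

When level $k-1$ is active, we have $4q_t(\eta_k)\le q_t(\eta_{k-1})$. The penalty on the right of Lemma 1 is thus covered by the penalty on the left at the next level down. Chaining these inequalities gives the following bound.

**Lemma 2.** *Let $E$ be an epoch with $K$ levels, and let $1\le j\le K$. Then*

$$\sum_{t\in E}\langle g_t,y_t-u_t\rangle\le75\Lambda4^K+24\Lambda4^jP_E+\sum_{t\in E}c_t^{(j)},$$

*where $c^{(j)}_t=4\langle q_t(\eta_j),u_t\rangle+7\bar q_t(\eta_j)+10\cdot\mathbb 1[L_t>4^j]$.*

The restart rule balances $\Lambda4^K$ against the observed profile. This yields our main upper bound.

**Theorem 2.** *For every $T$ and all sequences of demands, losses and comparators, Algorithm 2 ensures*

$$R_T\le2700\,\Phi_\Lambda(d,P_T)\le2700\ln(N+2)\,\Phi(d,P_T).$$

Since $W_T(\eta)\le\eta\sum_tL_t$ by Lemma 3(a), we obtain the following strengthening of the main theorem of Ichikawa et al. (2026).

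**Corollary 1.** *Algorithm 2 ensures*

$$R_T\le5400\sqrt{\Lambda(1+P_T)\textstyle\sum_{t=1}^TL_t}\le5400\sqrt{\Lambda L_{\max}(1+P_T)T}.$$

Theorem 2 can be far smaller than a bound in terms of $L_{\max}$, even for one item.

**Example 1 (Growing demand).** Let $d_t=t/T$ and $\eta=T^{-1/2}$. For $t\ge2\sqrt T$, the average demand on any nonempty $[s,t)$ is at least $t/(2T)\ge\eta$, so $q_t(\eta)=\eta$. Hence $W_T(\eta)\le3\sqrt T$ and $\Phi(d,1)\le5\sqrt T$. In contrast, $\sqrt{L_{\max}T}=\Theta(T^{3/4})$.

**Example 2 (One closure).** Let $d_t=1$ except in $M$ consecutive rounds with no demand. Then $W_T(\eta)\le\eta T+M$, so $\Phi(d,P)\le2\sqrt{(1+P)T}+M$. For $M=P=\sqrt T$ this is $\mathcal O(T^{3/4})$, whereas $\sqrt{L_{\max}(1+P)T}\ge T$.

**Example 3 (Slow, steady sales).** Let $d_t=T^{-1/2}$. Taking $\eta=T^{-1/2}$ gives $\Phi(d,0)\le2\sqrt T$, whereas $\sqrt{\sum_tL_t}=\Theta(T^{3/4})$.

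### 4.3 Algorithm for General Convex Capacity

In this subsection, $\mathcal C$ is replaced by any nonempty compact convex set $\mathcal Y\subset\mathbb R^N_{\ge0}$ of Euclidean diameter at most one. We assume $\|g_t\|_2\le1$ and measure path-lengths in $\ell_2$. As in Hihat et al. (2023), we allow $0\le x_{t+1}\le(y_t-d_t)_+$. For the true demands, let $\underline d_t=\min\{1,\min_id_t^i\}$, viewed as the demand of a single item.

The observable quantity

$$\delta_t=\min\big(\{1\}\cup\{y_t^i-x^i_{t+1}:x^i_{t+1}>0\}\big)$$

is at least $\underline d_t$. Every $y\in\mathcal Y$ with $\|y-y_t\|_2\le\delta_t$ satisfies $y\ge x_{t+1}$. We modify the algorithm as follows.

- Set $\Lambda=1$, and compute $L_t$, $q_t$ and $W_t$ from the one-item sequence $\delta$.
- At a restart in round $\tau$, set every $z_\tau$ and every $y^{(k)}_\tau$ to $y_{\tau-1}$, where $y_0\in\mathcal Y$ is arbitrary. Level $0$ stays at this point throughout the epoch.
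- Use $h_t=g_t\mathbb 1[L_t\le4^k]$, and replace Eq. (1) by the projected gradient step $z_{t+1}=\Pi_{\mathcal Y}(z_t-\theta h_t)$.
- Obtain $y^{(k)}_{t+1}$ by moving from $y_t^{(k)}$ straight toward $\hat y^{(k)}_{t+1}$, stopping on arrival or after distance $\delta_t$.

**Theorem 3.** *The modified algorithm is feasible and ensures $R_T\le2700\,\Phi(\underline d,P_T)$ for all sequences of demands, losses and comparators.*

**Corollary 2.** *Suppose that $\Pr[\underline d_t\ge\rho\mid\text{past}]\ge\mu$ in every round, where $\rho,\mu\in(0,1]$. For any $\xi\in(0,1)$, with probability at least $1-\xi$, all comparators satisfy*

$$R_T=\mathcal O\Big(\sqrt{\frac{(1+P_T)T\ln(3/\xi)}{\mu}}+\frac{1+P_T}{\mu\rho}\Big).$$

The algorithm needs none of $\mu$, $\rho$, $\xi$, $P_T$ or $T$. For fixed $\rho$, the second term can be dropped: it is dominated by the first when $(1+P_T)/\mu\le T$, and otherwise $R_T\le T$ suffices. This is the dynamic rate of Pineci & Xu (2026) without its logarithmic factors in $T$.

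## 5 Lower Bound

We return to the linear capacity constraint. The indicator $\Phi$ is a lower bound on each individual sequence, even when that sequence is known.

**Theorem 4.** *For all $N$ and $T$, every demand sequence $d$, and every $P\ge0$,*

$$\mathcal R^*(d,P)\ge\Phi(d,P)/14000 .$$

Theorems 2 and 4 give the ratio and the characterization in Theorem 1. Theorem 4 also gives a lower bound that is joint in $L_{\max}$ and $P$.

**Corollary 3.** *For each $L\in[T]$, some $d$ with $L_{\max}=L$ satisfies $\mathcal R^*(d,P)=\Omega(\min\{T,\sqrt{L(1+P)T}\})$ for all $P\ge0$.*

Finally, the factor $\log N$ is the exact price of not knowing the demand.

**Theorem 5.** *For each $N\ge2$, there are arbitrarily large $T$ with the following property. For every randomized algorithm that does not know the demand in advance, even one that observes past demands without censoring, there are a demand sequence $d$, linear losses and a fixed comparator such that*

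$$\mathbb E[R_T]\ge\tfrac14\ln N\cdot\mathcal R^*(d,0).$$

## 6 Conclusions and Limitations

Under a linear capacity constraint, the overstock profile governs the minimax dynamic regret of every demand sequence. The best possible ratio to an algorithm that knows the demand is $\Theta(\log(N+2))$.

Our optimality is per demand sequence but worst-case over convex losses. Losses that are tied to the demand, such as the Newsvendor loss, may allow smaller regret. For general convex sets we prove only an upper bound, and common demand need not be the right indicator for a particular set. We have not optimized the constants, and we do not treat lead times or fixed ordering costs.

## References

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. In *COLT*, 2021.

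Guo et al. An online mirror descent learning algorithm for multiproduct inventory systems. *Operations Research*, 2026. doi:10.1287/opre.2024.0982.

M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 1:281–309, 2001.

M. Hihat, S. Gaïffas, G. Garrigos, and S. Bussy. Online inventory problems: Beyond the i.i.d. setting with online convex optimization. In *NeurIPS*, 2023.

W. T. Huh and P. Rusmevichientong. A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research*, 34:103–123, 2009.

K. Ichikawa, K. Takemura, and T. Matsuoka. Online inventory optimization in non-stationary environment. In *ICLR*, 2026.

A. Jacobsen, E. Esposito, H. Qiu, and M. Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.

M. Kapralov and R. Panigrahy. Prediction strategies without loss. In *NeurIPS*, 2011.

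S. Pasteris, C. Hicks, V. Mavroudis, and M. Herbster. Online convex optimisation: The optimal switching regret for all segmentations simultaneously. arXiv:2405.20824, 2024.

A. Pineci and Y. Xu. Optimal hidden-target learning for online inventory optimization on general convex sets. arXiv:2606.14679, 2026.

H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang. Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902, 2026.

C. Shi, W. Chen, and I. Duenyas. Nonparametric data-driven algorithms for multiproduct inventory systems with censored demand. *Operations Research*, 64(2):362–370, 2016.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.

L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In *NeurIPS*, 2018.

L. Zhang, W. Jiang, J. Yi, and T. Yang. Smoothed online convex optimization based on discounted-normal-predictor. In *NeurIPS*, 2022.

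M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Properties of the Overstock Profile

**Lemma 3.** *The following hold for every demand sequence.*

*(a) $\min\{1,\eta\}\le q^i_t(\eta)\le\min\{1,\eta L_t\}$. Hence $t\min\{1,\eta\}\le W_t(\eta)\le\min\{t,\eta\sum_{r\le t}L_r\}$ and $\Phi(d,P)\le T$. Also, $W_t(\eta)$ is continuous in $\eta$, nondecreasing in $\eta$ and $t$, and nonincreasing in the demand.*

*(b) If $4\eta L_t\le1$, then $4q_t(\eta)\le q_t(4\eta)$.*

*(c) For any interval $I\subset[t]$ and comparators in $\mathcal C$, $\sum_{r\in I}\langle q_r(\eta),u_r\rangle\le W_t(\eta)+P_I/\eta$. In particular, $\sum_{r\in I}\bar q_r(\eta)\le W_t(\eta)$.*

*(d) For $k\ge1$, at most $4W_t(4^{1-k})$ rounds $r\le t$ have $L_r>4^k$.*

*Proof.* (a) The choice $s=t$ gives the lower bound on $q_t^i$. A maximizing $s$ therefore has positive value, so $d^i[s,t)<1$ and $t-s+1\le L_t$. This gives the upper bound. Letting $\eta\to\infty$ shows $\Phi\le T$. The other claims follow from the definitions.

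(b) Take a maximizing $s$ for $q_t^i(\eta)$ and put $m=t-s+1\le L_t$. Since $4\eta m\le1$,

$$4q^i_t(\eta)=4\eta m-4d^i[s,t)\le4\eta m-d^i[s,t)\le q_t^i(4\eta).$$

(c) Extend $u_r$ to a distribution on $\{0,\dots,N\}$ by placing the unused capacity on $0$. Consecutive distributions have total variation distance at most $\|u_r-u_{r-1}\|_1$. Successive maximal couplings give a random path $(i_r)_{r\in I}$ with these marginals and at most $P_I$ changes in expectation.

Replace each $0$ on the path by $1$, and extend the path constantly to $[t]$. Neither step adds a change. Apply the definition of $W_t$, use $q\ge0$, and take expectations. The last claim is the case $u_r=(1/N,\dots,1/N)$.

(d) Let $m=4^k$ and $b=m/4$, and let $B$ be the number of rounds in question. Each such round $r$ ends a window $[r-m+1,r]$ on which some item has interior demand below one. Repeatedly select the window of the latest such round that is not yet covered. This gives $n\ge B/m$ disjoint windows.

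Consider one selected window and its item $i$. In each of its last $m-b+1$ rounds $p$, we have $q^i_p(1/b)\ge1-d^i[p-b+1,p)$. Each interior demand term occurs in at most $b-1$ of these inequalities. The sum of $q^i_p(1/b)$ over the window is therefore at least $(m-b+1)-(b-1)\ge m/2$.

A path that follows the item of each window needs at most $n$ changes. Hence $W_t(1/b)\ge n(m/2-b)=nm/4\ge B/4$. ∎

## B Proofs of the Lemmas in Sections 4.1 and 4.2

### B.1 Proof of Lemma 1

We omit the level index and write $\eta=\eta_k$ and $q_t=q_t(\eta)$. The left side of the claim is at most $2$, and the inner product on the right is at least $-1$. We may therefore assume $t\ge\tau+4^k$.

**The projection.** By the optimality conditions, $y^i_r=\max\{x^i_r,\hat y^i_r-\lambda_r\}$ for some $\lambda_r\ge0$, and $\|y_r\|_1=1$ if $\lambda_r>0$. Since $\|\hat y_r\|_1\le1$, we get

$$y_r\le\max\{x_r,\hat y_r\},\qquad\|(\hat y_r-y_r)_+\|_1\le\|(y_r-\hat y_r)_+\|_1 .\tag{2}$$

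These facts are also Lemmas 3 and 5 of Ichikawa et al. (2026). Iterating the first gives

$$y_t^i\le\max\Big\{x^i_\tau-d^i[\tau,t),\ \max_{\tau\le s\le t}\big(\hat y^i_s-d^i[s,t)\big)\Big\}.\tag{3}$$

If $t-s\ge L_t$, then $d^i[s,t)\ge1$. Since $t-\tau\ge4^k\ge L_t$, the only terms of Eq. (3) that can be positive are the terms $\hat y^i_s-d^i[s,t)$ with $t-s<L_t$.

Fix such an $s$. Put $m=t-s$, $\delta=d^i[s,t)$ and $\gamma=e^{6\theta m}-1$. As $6\theta=\eta/4$ and $\eta m\le1$, we have $\gamma\le\eta m/3\le1/3$.

**Movement between $s$ and $t$.** Every coordinate of $h_r$ lies in $[-1,5]$. The value $\nu_r=1$ in Eq. (1) would give $z_{r+1}\le z_r$, so $\nu_r\le1$. Thus $z_r^i+1/N$ shrinks by at most a factor $e^{6\theta}$ per round, and

$$z^i_s-z^i_t\le\gamma(z^i_t+1/N).$$

Let $o_r=a_r/(1-a_r)$. Since $|\langle h_r,z_r-v_r\rangle|\le6$, we have $|o_t/o_s-1|\le\gamma$. The identity $a_t-a_s=a_s(1-a_t)(o_t/o_s-1)$ then gives

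$$|a_s-a_t|\le\gamma a_s(1-a_t),\qquad a_s\le\frac{a_t}{1-\gamma}\le\frac32a_t .$$

Finally, the level below satisfies $v_{r+1}\ge v_r-d_r$, so $v^i_s-v^i_t\le\delta$.

**The overstock.** Let $\omega=z^i_t+1/N+(1-a_t)|z^i_t-v^i_t|$, and note that $\omega\le3$. The three movement bounds give

$$\begin{aligned}
\hat y^i_s-\delta-\hat y^i_t&=a_s(z^i_s-z^i_t)+(1-a_s)(v^i_s-v^i_t)+(a_s-a_t)(z^i_t-v^i_t)-\delta\\
&\le a_s(\gamma\omega-\delta)\le\frac{a_s\omega}{3}(\eta m-\delta)\le\frac{a_t\omega}{2}\,q_t^i .
\end{aligned}$$

Moreover, $a_t\omega\le2a_tz_t^i+(1-a_t)v_t^i+1/N\le2\hat y^i_t+1/N$. By Eq. (3),

$$(y^i_t-\hat y^i_t)_+\le(\hat y^i_t+1/N)\,q^i_t .$$

The coordinates of $g_t+q_t$ lie in $[-1,2]$. Using Eq. (2), we conclude that

$$\langle g_t+q_t,y_t-\hat y_t\rangle\le3\|(y_t-\hat y_t)_+\|_1\le3\langle q_t,\hat y_t\rangle+3\bar q_t .\qquad∎$$

### B.2 Regret of the Base Learner

**Lemma 4.** *Run Eq. (1) from $z_\tau=0$ on an interval $E=[\tau,\tau']$, with $\|h_t\|_\infty\le H$ and $\theta H\le1$. For all comparators in $\mathcal C$,*

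$$\sum_{t\in E}\langle h_t,z_t-u_t\rangle\le\frac{\Lambda(2+P_E)}{\theta}+2\theta H^2|E| .$$

*Proof.* Let $w_t=z_t+\frac1N\mathbf 1$ and $p_t=u_t+\frac1N\mathbf 1$. Both have $\ell_1$-norm at most $2$. Let $B(p,w)=\sum_i(p^i\ln(p^i/w^i)-p^i+w^i)$.

By the optimality conditions, $w_{t+1}$ is the $B$-projection of $(w_t^ie^{-\theta h_t^i})_i$ onto $\mathcal C+\frac1N\mathbf 1$. The generalized Pythagorean inequality, together with $e^{-x}\le1-x+x^2$ for $x\ge-1$, gives

$$B(p_t,w_{t+1})-B(p_t,w_t)\le\theta\langle h_t,p_t\rangle+\sum_iw_t^i(e^{-\theta h^i_t}-1)\le\theta\langle h_t,u_t-z_t\rangle+2\theta^2H^2 .$$

Put $f^i_t=\ln(Nw^i_t)\in[0,\Lambda]$, so that $f_\tau=0$. Then

$$B(p_t,w_t)-B(p_t,w_{t+1})=\langle p_t,f_{t+1}-f_t\rangle+\|z_t\|_1-\|z_{t+1}\|_1 .$$

By summation by parts, the sum of this over $E$ is at most

$$\langle p_{\tau'},f_{\tau'+1}\rangle+\sum_{t=\tau+1}^{\tau'}\langle u_{t-1}-u_t,f_t\rangle\le\Lambda(2+P_E).\qquad∎$$

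### B.3 Proof of Lemma 2

Let $\tau$ be the first round of $E$ and let $n=|E|$. Define

$$\alpha^{(k)}_t=\langle h^{(k)}_t,\hat y_t^{(k)}-y_t^{(k-1)}\rangle,\qquad\beta_t=\langle h_t^{(j)},\hat y_t^{(j)}-u_t\rangle,\qquad\zeta_t=3\sum_{k=1}^K\mathbb 1[t<\tau+4^k].$$

We claim that every $t\in E$ satisfies

$$\langle g_t,y_t-u_t\rangle\le\sum_{k=j+1}^K\alpha_t^{(k)}+\beta_t+\zeta_t+4\langle q_t(\eta_j),u_t\rangle+4\bar q_t(\eta_j)+10\cdot\mathbb 1[L_t>4^j].\tag{4}$$

If level $K$ is inactive, then so is every level. All $\alpha_t^{(k)}$ and $\beta_t$ vanish, and Eq. (4) holds because its left side is at most $2$.

Otherwise, let $m$ be the smallest active level in $\{j,\dots,K\}$. All levels $m,\dots,K$ are active. For $m<k\le K$, Lemma 3(b) gives $4q_t(\eta_k)\le q_t(\eta_{k-1})$, so

$$\langle h_t^{(k)},\hat y_t^{(k)}\rangle\le\alpha_t^{(k)}+\langle g_t+q_t(\eta_{k-1}),y_t^{(k-1)}\rangle .$$

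It also gives $3\sum_{k=m}^K\bar q_t(\eta_k)\le4\bar q_t(\eta_m)$. Start from $\langle g_t,y_t\rangle\le\langle g_t+q_t(\eta_K),y_t^{(K)}\rangle$, and apply Lemma 1 and the last display alternately. This yields

$$\langle g_t,y_t\rangle\le\sum_{k=m+1}^K\alpha_t^{(k)}+\langle h_t^{(m)},\hat y_t^{(m)}\rangle+4\bar q_t(\eta_m)+\zeta_t .$$

If $m=j$, Eq. (4) follows from the definition of $\beta_t$. If $m>j$, then $L_t>4^j$, $\beta_t=0$, and $\alpha_t^{(k)}=0$ for $j<k<m$. In that case Eq. (4) follows from $\langle h_t^{(m)},\hat y_t^{(m)}\rangle\le\alpha_t^{(m)}+5$, $4\bar q_t(\eta_m)\le4$ and $-\langle g_t,u_t\rangle\le1$.

It remains to sum Eq. (4). Step 4 of Algorithm 1 is Hedge with two experts. If the two losses differ by at most $c$ in every round, its regret against either expert is at most $(\ln2)/\theta+\theta c^2n/8$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). With $c=6$, this is at most $17\cdot4^k+\eta_kn/5$ at level $k$. Together with Lemma 4 for $H=5$, we obtain

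$$\sum_{t\in E}\alpha_t^{(k)}\le17\cdot4^k+\frac{\eta_kn}5,\qquad\sum_{t\in E}\beta_t\le17\cdot4^j+\frac{\eta_jn}5+24\Lambda4^j(2+P_E)+\frac{25}{12}\eta_jn .$$

Also, $\sum_{t\in E}\zeta_t\le4\cdot4^K$. The terms that involve neither $n$ nor $P_E$ total at most $(4+\frac{68}3+48\Lambda)4^K\le75\Lambda4^K$. The terms that involve $n$ total at most $(\frac4{15}+\frac{25}{12})\eta_jn$, which is at most $3\sum_{t\in E}\bar q_t(\eta_j)$ by Lemma 3(a). ∎

## C Proof of Theorem 2

By Lemma 3(a), (c) and (d), every interval $I\subset[t]$ and every $j\ge1$ satisfy

$$\sum_{r\in I}c_r^{(j)}\le51\,W_t(4^{1-j})+4\cdot4^jP_I .\tag{5}$$

Fix $j\ge1$, and split the epochs into two groups.

For an epoch $E$ with $K\le j$ levels, apply Lemma 2 and Eq. (5) with $K$ in place of $j$. In the last round $t$ of $E$, the restart rule gives $W_t(4^{1-K})\le\Lambda4^K$. The epoch therefore contributes at most $126\Lambda4^K+28\Lambda4^jP_E$.

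The epochs with $K>j$ together form one interval. Apply Lemma 2 with index $j$ to each of them, and apply Eq. (5) once to their union.

Distinct epochs have distinct $K\le K_T$, so adding the two groups gives

$$R_T\le168\Lambda4^{K_T}+28\Lambda4^jP_T+51\,W_T(4^{1-j}).$$

If $K_T>j$, the minimality of $K_T$ gives $\Lambda4^{K_T-1}<W_T(4^{2-K_T})\le W_T(4^{1-j})$. In all cases, then, $\Lambda4^{K_T}\le\Lambda4^j+4W_T(4^{1-j})$, and

$$R_T\le168\Lambda4^j(1+P_T)+723\,W_T(4^{1-j}).$$

For $\eta\in(0,1]$, take the least $j\ge1$ with $4^{1-j}\le\eta$. Then $4^j\le16/\eta$, so

$$R_T\le2688\,\Lambda(1+P_T)/\eta+723\,W_T(\eta).$$

For $\eta>1$, we have $R_T\le2T=2W_T(\eta)$. Taking the infimum over $\eta$ completes the proof. ∎

## D Proofs of Theorem 3 and Corollary 2

**Lemma 5.** *In the modified algorithm, $\|y_t^{(k)}-\hat y_t^{(k)}\|_2\le q_t(\eta_k)$ for every level $k\ge1$ and every round of its epoch.*

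*Proof.* Omit the level index. Let $\chi_t=\mathbb 1[L_t\le1/\eta]$ and $r_t=\|y_t-\hat y_t\|_2/a_t$. We prove the stronger bound $r_t\le q_t(\eta)$ by induction, starting from $r_\tau=0$.

In round $t$, the log-odds of $a_t$ change by at most $\theta\chi_t$. Hence $a_t/a_{t+1}\le1+2\theta\chi_t$ and $|a_{t+1}-a_t|\le2\theta\chi_ta_t$. We also have $\|z_{t+1}-z_t\|_2\le\theta\chi_t$ and $\|v_{t+1}-v_t\|_2\le\delta_t$. The identity

$$\hat y_{t+1}-\hat y_t=a_t(z_{t+1}-z_t)+(1-a_t)(v_{t+1}-v_t)+(a_{t+1}-a_t)(z_{t+1}-v_{t+1})$$

shows that the target moves by at most $3\theta\chi_ta_t+(1-a_t)\delta_t$. The output then reduces its distance to the target by $\delta_t$, or reaches the target. So whenever $r_t\le1$,

$$r_{t+1}\le(1+2\theta\chi_t)(r_t+3\theta\chi_t-\delta_t)_+\le(r_t+7\theta\chi_t-\delta_t)_+\le\big(r_t+\tfrac\eta2\chi_t-\delta_t\big)_+ .$$

By the induction hypothesis and $q\le1$, this recursion applies in all rounds before $t$. Therefore

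$$r_t\le\max_{\tau\le s\le t}\Big\{\frac\eta2\sum_{p=s}^{t-1}\chi_p-\delta[s,t)\Big\}.$$

Fix $s$, and group the rounds $p\in[s,t)$ by the value of $\lfloor\delta[s,p)\rfloor$. Each group is an interval with interior demand below one, so its $m$-th round has $L_p\ge m$. Each group thus contains at most $1/\eta$ active rounds, and

$$\frac\eta2\sum_{p=s}^{t-1}\chi_p\le\frac{\lfloor\delta[s,t)\rfloor+1}{2}.$$

If $\delta[s,t)\ge1$, the term for $s$ in the maximum is nonpositive. Otherwise it is at most $\min\{1,\eta(t-s+1)\}-\delta[s,t)\le q_t(\eta)$. ∎

*Proof of Theorem 3.* Feasibility holds because $y_{t+1}\in\mathcal Y$ and $\|y_{t+1}-y_t\|_2\le\delta_t$.

Fix an epoch $E$ with $K$ levels and $1\le j\le K$. Define $n$, $\alpha_t^{(k)}$, $\beta_t$ and $m$ as in Appendix B.3. When level $K$ is active, Lemmas 5 and 3(b) give

$$\langle g_t,y_t-u_t\rangle\le\sum_{k=m+1}^K\alpha_t^{(k)}+\langle g_t,\hat y_t^{(m)}-u_t\rangle+\tfrac43q_t(\eta_m).$$

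The middle term equals $\beta_t$ if $m=j$, and is at most $\alpha_t^{(m)}+1$ if $m>j$. When level $K$ is inactive, the left side is at most one. In all cases,

$$\langle g_t,y_t-u_t\rangle\le\sum_{k=j+1}^K\alpha_t^{(k)}+\beta_t+\tfrac43q_t(\eta_j)+3\cdot\mathbb 1[L_t>4^j].$$

The Hedge bounds of Appendix B.3 still apply. For the gradient step, we sum the standard inequalities

$$2\theta\langle h_t,z_t-u_t\rangle\le\|z_t-u_t\|_2^2-\|z_{t+1}-u_t\|_2^2+\theta^2,$$

$$\|z_{t+1}-u_{t+1}\|_2^2-\|z_{t+1}-u_t\|_2^2\le2\|u_{t+1}-u_t\|_2 .$$

This bounds its regret by $(1+2P_E)/(2\theta)+\theta n/2$, which is below the bound of Lemma 4 with $\Lambda=1$ and $H=5$.

Hence Lemma 2 holds with $\Lambda=1$ and $c_t^{(j)}=7q_t(\eta_j)+10\cdot\mathbb 1[L_t>4^j]$. Eq. (5) holds by Lemma 3 for one item. The argument of Appendix C now gives $R_T\le2700\,\Phi(\delta,P_T)\le2700\,\Phi(\underline d,P_T)$. ∎

*Proof of Corollary 2.* Call round $r$ a success if $\underline d_r\ge\rho$. Let $M_t$ be the largest $m\le t-1$ such that $[t-m,t)$ contains fewer than $\mu m/4$ successes, with $M_t=0$ if there is none.

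For $\eta\le\mu\rho/4$ and $M_t<m\le t-1$, we have $\underline d[t-m,t)\ge\eta m$. The profile of $\underline d$ therefore satisfies $q_t(\eta)\le\eta(1+M_t)$.

If $2^r\le M_t<2^{r+1}$, then the $2^r$ rounds before $t$ contain fewer than $\mu2^r/2$ successes. The multiplicative Chernoff bound, which remains valid for conditional success probabilities at least $\mu$, bounds the probability of this by $e^{-\mu2^r/8}$. With $b_r=\mu2^r/16$,

$$\mathbb E[e^{\mu M_t/32}]\le1+\sum_{r\ge0}(e^{b_r}-1)e^{-2b_r}\le1+\sum_{r\ge0}b_re^{-b_r}\le1+2\int_0^\infty e^{-x}\,dx=3 .$$

By Jensen's inequality, the same bound holds with $M_t$ replaced by $\frac1T\sum_tM_t$. By Markov's inequality, $\sum_tM_t\le32T\ln(3/\xi)/\mu$ with probability at least $1-\xi$.

On this event, $W_T(\eta)\le33\eta T\ln(3/\xi)/\mu$ for all $\eta\le\mu\rho/4$. Apply Theorem 3 and evaluate $\Phi$ at

$$\eta=\min\Big\{\frac{\mu\rho}4,\sqrt{\frac{\mu(1+P_T)}{T\ln(3/\xi)}}\Big\}.\qquad∎$$

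## E Proofs of Theorem 4 and Corollary 3

We use random linear losses drawn before play begins. A lower bound on the expected regret against the best comparator in hindsight is then a lower bound on $\mathcal R^*$.

### E.1 Loss Blocks

The following construction adapts the one in Theorem 5 of Ichikawa et al. (2026) to intervals with nonzero demand. Fix an item $i$, an interval $I$ with interior demand $\delta$, and a fresh uniform sign $\epsilon_I$.

- If $|I|=1$, set $b_I=1$ and use the gradient $\frac{\epsilon_I}2e_i$.
- If $|I|\ge2$, set $b_I=\lfloor|I|/2\rfloor$. Use the gradient $-\frac12e_i$ for $b_I$ rounds, then $\frac{1+\epsilon_I}2e_i$ for $b_I$ rounds, and zero in any remaining round.

In both cases $b_I\ge|I|/3$, and the gradients sum to $\frac12\epsilon_Ib_Ie_i$. Moreover, every feasible algorithm satisfies

$$\mathbb E\sum_{t\in I}\langle g_t,y_t\rangle\ge-\tfrac12b_I\delta .\tag{6}$$

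For $|I|=1$, the expectation is zero. For $|I|\ge2$, let $Y$ be the order-up-to level of item $i$ in the last round of the first part. It is independent of $\epsilon_I$. Split the interior demand at that round as $\delta=\delta_1+\delta_2$. By the carryover constraint, the level is at most $Y+\delta_1$ throughout the first part and at least $Y-\delta_2$ throughout the second. The expected loss is thus at least $-\frac{b_I}2(Y+\delta_1)+\frac{b_I}2(Y-\delta_2)$, which is Eq. (6).

### E.2 From Overstock to Regret

**Lemma 6.** *Let $0<\eta\le1/2$, and let $A$ be an interval with $\sum_{t\in A}q^i_t(\eta)\ge1/(2\eta)$. Let $A^+$ consist of $A$ and the preceding $\lceil1/\eta\rceil-1$ rounds, as far as they exist. There are random losses on $A^+$ under which every algorithm, from any history, has expected regret at least $1/(2312\eta)$ on $A^+$ against the better of $0$ and $e_i$.*

*Proof.* Put $\kappa=1/68$. If $\eta>\kappa$, a single one-round block gives regret $1/4\ge\kappa/(4\eta)$, which suffices. Assume from now on that $\eta\le\kappa$.

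**Finding disjoint slow windows.** For each $t\in A$, choose a window $I_t=[s,t]$ that attains $q_t^i(\eta)$ and has $|I_t|\le\lceil1/\eta\rceil$. This is possible because a longer window only adds demand. Then $I_t\subset A^+$. Since $0<q_t^i(\eta)\le\eta|I_t|-d^i[s,t)$, the interior demand of $I_t$ is at most $\eta|I_t|$, and $\sum_{t\in A}|I_t|\ge1/(2\eta^2)$.

Scan these windows from longest to shortest, and keep each one that is disjoint from those already kept. Every $I_t$ meets a kept window $I$ with $|I|\ge|I_t|$. For a given $I$, this can happen for at most $2|I|$ values of $t$. The kept windows therefore satisfy $\sum_I|I|^2\ge1/(4\eta^2)$.

**Reducing to the right size.** We now find disjoint blocks in $A^+$, each with interior demand at most $2\eta|I|$, such that

$$\kappa/\eta\le\sigma:=\Big(\sum_I|I|^2\Big)^{1/2}\le2\kappa/\eta .$$

If all kept windows have length at most $\kappa/\eta$, add them one at a time until $\sigma\ge\kappa/\eta$. Otherwise, some kept window $I$ has length at least $m=\lceil\kappa/\eta\rceil$, and $m\le2\kappa/\eta$. This window contains at least $|I|/(2m)$ disjoint subintervals of length $m$. One of them has interior demand at most $2\eta m$, and we use it alone.

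**The regret.** Place independent loss blocks on the chosen intervals, and zero losses elsewhere. By Eq. (6), the expected loss of the algorithm is at least $-\eta\sigma^2$.

Khintchine's inequality states that $\mathbb E|\sum_I\epsilon_Ib_I|\ge(\frac12\sum_Ib_I^2)^{1/2}$ (Szarek, 1976). So the better of $0$ and $e_i$ has expected loss

$$-\frac14\mathbb E\Big|\sum_I\epsilon_Ib_I\Big|\le-\frac{\sigma}{12\sqrt2}\le-\frac\sigma{17}.$$

The expected regret is at least $\sigma(\frac1{17}-2\kappa)=\sigma/34\ge1/(2312\eta)$. ∎

### E.3 Proof of Theorem 4

Let $J=1+\lfloor P/2\rfloor$, so that $1+P\le3J$. Any comparator with at most $J$ constant pieces has path-length at most $2(J-1)\le P$.

Suppose first that $W_T(1/2)<6J$. Then $T<12J$ by Lemma 3(a). Using $\min\{T,J\}$ one-round blocks, with a separate comparator for each, gives expected regret at least $T/48\ge\Phi(d,P)/48$.

Otherwise, since $\eta W_T(\eta)$ is continuous and tends to zero as $\eta\to0$, some $\eta\in(0,1/2]$ satisfies $\eta W_T(\eta)=3J$. For this $\eta$,

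$$\Phi(d,P)\le\frac{1+P}\eta+W_T(\eta)\le\frac{6J}\eta .$$

Take a path $(i_t)$ that attains $W_T(\eta)$, and let $S$ be its number of changes. Call $\sum_{t\in A}q_t^{i_t}(\eta)$ the *mass* of an interval $A$. Cut each of the $S+1$ constant runs greedily into pieces of mass between $1/(2\eta)$ and $1/\eta$, leaving a remainder of mass below $1/(2\eta)$. This is possible because each round has mass at most $1\le1/(2\eta)$. If there are $M$ pieces in total, then

$$\frac{3J}\eta=W_T(\eta)\le\frac M\eta+\frac{S+1}{2\eta}-\frac S\eta\le\frac{M+1/2}{\eta}.$$

Hence $M\ge3J$.

Every piece has length at least $1/(2\eta)$. If we keep the pieces numbered $3,6,\dots,3J$ in time order, their extensions $A^+$ are therefore disjoint. Apply Lemma 6 independently to each, and use zero losses elsewhere. The resulting comparator has at most $J$ constant pieces, and the expected regret is at least

$$\frac{J}{2312\eta}\ge\frac{\Phi(d,P)}{13872}.\qquad∎$$

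### E.4 Proof of Corollary 3

Let $d_t=\mathbf 1$ when $L$ divides $t$, and $d_t=0$ otherwise. Then $L_{\max}=L$. In the $r$-th round of a period, $q_t^i(\eta)=\min\{1,\eta r\}\ge\frac rL\min\{1,\eta L\}$. There are at least $T/(2L)$ complete periods, so $W_T(\eta)\ge\frac T4\min\{1,\eta L\}$. Thus $\Phi(d,P)\ge\min\{T/4,\sqrt{L(1+P)T}\}$, and Theorem 4 applies. ∎

## F Proof of Theorem 5

Take any integer $L\ge16\Lambda N(1+\ln N)$. Put $M=\lfloor L\ln N\rfloor$ and $T=N(M+L)$. Divide the horizon into $N$ phases of length $M+L$.

In each of the first $M$ rounds of phase $i$, until the first success, toss a coin with success probability $1/(L+1)$.

- A failure in round $t$ gives $g_t=-e_i$.
- A success in round $t$ starts a *slump* $[t,t+L-1]$ for item $i$. The gradient is $e_i$ throughout the slump, and item $i$ has zero demand in all but its last round.

All other gradients are zero, and all other demands are one. The coins can be drawn before play begins.

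**Unknown demand.** Given the past, $y_t$ is independent of the toss in round $t$. A failure costs $-y_t^i$. A success costs at least $Ly_t^i$ over the slump, because the stock cannot fall. Each toss therefore has nonnegative expected cost, and so does the whole horizon.

A phase has no success with probability $(1+1/L)^{-M}\ge e^{-M/L}\ge1/N$. With probability at least $1-1/e$, some phase $i$ has no success, and the comparator $e_i$ then has total loss $-M$. Otherwise we use the comparator $0$. Hence, for some outcome of the coins,

$$\mathbb E[R_T]\ge(1-1/e)M\ge\tfrac12L\ln N,$$

where the last step uses $L\ln N\ge5$.

**Known demand.** It remains to show that $\mathcal R^*(d,0)\le2L$ for every demand sequence of this form, under arbitrary losses. The slumps can be read off from $d$.

Let $g_t'$ be $g_t$ with the coordinate of any item in a slump set to zero. Run Eq. (1) on $h_t=g'_t$ with $\theta=\sqrt{\Lambda/T}\le1$. Play $z_t$ with the same coordinate set to zero. Every stocked item has demand one, so no stock is carried over and the policy is feasible.

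We have $\langle g_t,y_t\rangle=\langle g'_t,z_t\rangle$. Each item spends at most $L$ rounds in a slump, so $\sum_t\langle g'_t-g_t,u\rangle\le L$ for all $u\in\mathcal C$. By Lemma 4 with $H=1$,

$$\mathcal R^*(d,0)\le L+4\sqrt{\Lambda T}\le2L,$$

because $16\Lambda T\le16\Lambda NL(1+\ln N)\le L^2$. Combining the two bounds proves the theorem. ∎
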